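# Exact Sublinear-Time MCMC Transitions for Tame Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis-Hastings (MH) update to a global variable of a probabilistic program visits every factor that depends on it. Subsampling avoids this cost, but introduces bias or needs model-specific assumptions. This paper shows that the *exact* transition can be executed in sublinear time for a very broad class of programs. Suppose a trace has $N$ factors, each computed from at most $k$ numbers by fixed code that uses arithmetic, branches, exponentials, logarithms or other o-minimal primitives. For every $\eta>0$, each MH transition then takes amortized expected time $O(N^{1-1/k+\eta})$ and returns the same decision as ordinary MH. Only polynomial bounds on numerical range and precision are assumed. The dependency graph and the data are arbitrary, the other variables may keep changing, and a proposal may switch branches in every factor. The proof rests on a new approximation theorem: on a grid of mesh $1/H$, every bounded o-minimal function is within $O(1/H)$ of a piecewise polynomial with $O(H^\eta)$ semialgebraic pieces. We also show that the exponent $1-1/k$ can be lowered if and only if online tensor-vector products over the integers admit a polynomial speedup.

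## 1 Introduction

A probabilistic programming system has to supply inference for models that its designers have never seen. Its main tool for making MCMC efficient is to track dependencies, so that a transition recomputes only what a proposal affects (Mansinghka et al., 2014; Zaiser et al., 2026; Palmkvist et al., 2026). This does not help with a parameter that affects all $N$ observations. Unless the model has sufficient statistics, each update of that parameter takes $\Theta(N)$ time.

Chen, Mansinghka and Ghahramani (2014) sought one sublinear-time transition that would serve for general programs. They applied the sequential test of Korattikara et al. (2014) to the constant-size *local sections* of an execution trace. Their transition is approximate, its sublinear scaling is established empirically, and it excludes proposals that change control flow. Exact subsampling methods use bounds on the likelihood terms, and their savings depend on tight bounds, small steps or a concentrated posterior (Maclaurin and Adams, 2014; Cornish et al., 2019; Zhang et al., 2020; Prado et al., 2024). Polynomial summaries give approximate inference for smooth generalized linear models (Huggins et al., 2017). Bardenet et al. (2017) and Johndrow et al. (2020) describe serious limits on what subsampling can achieve. To our knowledge, no sublinear bound has been proved for general local sections, even with a small error allowed.

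This paper gives such a bound with no error. The local sections run the same few pieces of code. We compile that code into a small table of polynomials, and keep the arguments of the sections in a geometric data structure that sums the table over many sections at once.

We make three contributions. The first is an approximation theorem showing that the table always exists, even for discontinuous and singular code (Theorem 1). The second, and the main one, is an exact MH algorithm with cost $O(N^{1-1/k+\eta})$ on arbitrary, changing traces (Theorem 2 and Corollary 1). The third identifies what it would take to lower this exponent (Theorem 3).

Several tools are borrowed. Summation through polynomial moments underlies the fast multipole method (Greengard and Rokhlin, 1987), and Gupta et al. (2026) combine it with range searching for the exponential kernel. Splitting variables by degree is standard in graph and database algorithms (Alon et al., 1997; Kara et al., 2019). Theorem 1 adapts the point-counting method of Bombieri and Pila (1989) and Pila and Wilkie (2006), which Habegger (2018) extended to points near a definable set. The o-minimal cuttings of Chernikov et al. (2020) are related, but they partition space by sets and do not approximate real-valued weights.

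## 2 Background on Traces and Tame Programs

Each random choice in a trace contributes one log density, into which we inline the deterministic computations that feed it. We first say which computations are allowed.

**Definition 1.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*. A function is definable if its graph is. A family $(X_a)$ is definable if $\{(a,x):x\in X_a\}$ is, and likewise for families of functions.

A single such structure contains $\exp$, $\log$, real powers, the error function, the Gamma function on $(0,\infty)$, and trigonometric functions on bounded intervals (van den Dries and Speissegger, 2000; Speissegger, 1999). Any loop-free code built from these, arithmetic, comparisons and `if` computes a definable function.

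**Definition 2.** A *tame program of arity $k$* is a finite set of *templates* $f:\mathbb R^j\to\mathbb R\cup\{-\infty\}$, $j\le k$, with the functions $e^f$ definable in a common o-minimal structure.

**Definition 3.** A *trace* $\rho$ consists of scalar variables, latent or observed, and at most $N$ *factors*. A factor is a template applied to a tuple of distinct variables, and $\log p(\rho)$ is the sum of the factors. The *degree* $\deg V$ of a set of variables is the number of factors that read a member of $V$.

A branch is part of a template, so proposals may change control flow. A random choice that occurs in only one branch is allocated in advance and given a fixed density while inactive, as in Carlin and Chib (1995).

### 2.1 Metropolis-Hastings Transitions

A transition is specified by a set $V$ of $O(1)$ variables, proposed values for them, and the log proposal ratio $\lambda$. With $\rho'$ the proposed trace and $u$ uniform on $(0,1)$, MH accepts if and only if

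$$\log u<\Lambda:=\lambda+\log p(\rho')-\log p(\rho).\tag{1}$$

We call an implementation *exact* if it always returns the decision (1). It then generates the same sample path as ordinary MH, so all stationarity and mixing properties carry over.

### 2.2 Cost Model and Numerical Range

We work on a real RAM. Evaluating a template, drawing a proposal and drawing $\log u$ each cost $O(1)$, so ordinary MH costs $O(\deg V)$. Fix $c\ge1$, let $N\ge4$, and put $B=\lceil c\log_2N\rceil$. We assume:

- **(A1)** All current and proposed values are multiples of $2^{-B}$ in $[-2^B,2^B]$.
- **(A2)** The ratio $\lambda$ and all factors of $\rho$ and $\rho'$ are at most $N^c$.
- **(A3)** All factors of the current trace $\rho$ are at least $-N^c$.

Assumption (A1) says that numbers have $O(\log N)$ bits. Corollary 1 removes this precision limit for continuous variables. The other two assumptions allow densities between $e^{-N^c}$ and $e^{N^c}$, and a proposed trace may have density zero.

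## 3 Exact Sublinear-Time Inference via Compiled Factors

### 3.1 Compiling a Template

Consider a template that branches on $e^{\theta_1x}<\theta_2+y$. Many data points may lie extremely close to the boundary, and sending one of them down the wrong branch can change $\Lambda$ by any amount. Approximating each primitive by a polynomial does not resolve such ties. We need an approximation that is valid at *every* representable input.

Let $G_H=\{0,1/H,\dots,1\}$.

**Definition 4.** A polynomial is *small* if it has degree $O(1)$ and rational coefficients of $O(\log H)$ bits. A set is *simple* if it is a Boolean combination of $O(1)$ sign conditions on small polynomials.

**Theorem 1.** *Let $(f_a)$ be a definable family of functions $[0,1]^k\to[0,1]$, and let $\eta>0$. For every $a$ and every integer $H\ge2$ there are $O(H^\eta)$ disjoint simple sets $C_j$ covering $G_H^k$, and small polynomials $p_j$, such that*

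$$|f_a(x)-p_j(x)|\le 2/H\qquad\text{for all }x\in C_j\cap G_H^k .$$

*All implied constants depend only on the family and $\eta$.*

*The table $(C_j,p_j)_j$ can be computed in $H^{O(1)}$ steps from evaluations of $f_a$. It can be computed in $O(H^\eta)$ steps if finitely many further definable functions, depending only on the family and $\eta$, can be evaluated at unit cost.*

No continuity is assumed. The key fact is that the grid points very close to a transcendental boundary lie on a few algebraic hypersurfaces, where the problem has one dimension less. Proofs of all results are in the appendices.

To compile a template $f$, put $L=N^{c+2}$ and $g=\min\{\max\{f,-L\},L\}$. Rescale the domain in (A1) to the unit cube and the range $[-L,L]$ to $[0,1]$, treating $2^B$ and $L$ as parameters of a family. Apply Theorem 1 with $H$ the least power of two exceeding both $2^{2B+1}$ and $4LN^3$. Since $H=N^{O(1)}$ and $\eta$ is arbitrary, we obtain a function with $O(N^\eta)$ pieces,

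$$\hat g=\sum_j 1_{C_j}\,p_j,\qquad |\hat g-g|\le N^{-3}\ \text{ at all arguments allowed by (A1)}.\tag{2}$$

This *compilation* is done once and does not look at the data.

### 3.2 A Heavy/Light Partition of the Trace

A general trace may have many highly coupled variables. When one of them changes, we cannot afford to refresh every factor that reads it. We therefore never store its value with the factors.

**Definition 5.** A variable is *heavy* once its degree has reached $N^{1-1/k}$, and *light* until then. The labels are recomputed after every $N$ insertions of new factors.

**Definition 6.** A *group* is a maximal set of factors that have the same template and the same heavy variables in the same positions.

A group whose factors have $m$ light arguments is stored as a collection of points $y\in\mathbb R^m$. The values $\theta$ of its heavy variables are supplied only at query time. Writing $p_j(\theta,y)=\sum_\alpha c_{j\alpha}(\theta)y^\alpha$ gives

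$$\sum_y\hat g(\theta,y)=\sum_j\sum_\alpha c_{j\alpha}(\theta)\sum_{y:\,(\theta,y)\in C_j}y^\alpha.\tag{3}$$

The innermost sum is a semialgebraic range query whose weights do not depend on $\theta$. A change to a heavy variable therefore leaves nothing stale.

### 3.3 Exact Transitions

Algorithm 1 uses (3) to enclose $\Lambda$ in an interval. It evaluates all factors only when $\log u$ falls inside that interval, as in the squeeze method of random variate generation (Devroye, 1986).

> **Algorithm 1: Exact MH with Compiled Factors**
>
> 1. Detach from their groups the factors that read a light member of $V$. Evaluate them in $\rho$ and $\rho'$, and let $\Lambda_0$ be $\lambda$ plus their total change.
> 2. Sum (3) over all groups that have a heavy variable in $V$. Call the result $\hat S$ for the current values and $\hat S'$ for the proposed values.
> 3. Set $\Lambda^+=\Lambda_0+\hat S'-\hat S+2N^{-2}$ if $\hat S>-L/2$, and $\Lambda^+=+\infty$ otherwise.
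> 4. Set $\Lambda^-=\Lambda_0+\hat S'-\hat S-2N^{-2}$ if $\hat S'>-L/2$, and $\Lambda^-=-\infty$ otherwise.
> 5. Draw $u$. Accept if $\log u<\Lambda^-$ and reject if $\log u\ge\Lambda^+$. Otherwise compute $\Lambda$ directly and apply (1).
> 6. Reinsert the detached factors with the resulting values.

**Theorem 2.** *Fix a tame program of arity $k\ge2$ and constants $c\ge1$ and $0<\eta<1$, and assume (A1)–(A3). After compilation and $O(N^{1+\eta})$ expected preprocessing time, a trace can be maintained in $O(N)$ space so that Algorithm 1 is exact and the following amortized expected time bounds hold.*

*(a) Inserting or deleting a factor takes $O(N^\eta)$.*

*(b) A transition takes $O\big(N^\eta\min\{\deg V,\ N^{1-1/k}\}\big)$.*

*(c) Suppose the variables are divided into global and local ones, so that local variables have degree $O(1)$, each global variable shares factors with $O(1)$ other global variables, and each factor reads at most $m\ge1$ local variables. Then a transition takes $O\big(N^\eta(\deg V)^{1-1/m}\big)$.*

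The expectation is only over $u$ and the internal randomness of the data structure. The data and the proposals are arbitrary, and the schedule may be adaptive. Other inference operators can be interleaved by deleting and reinserting the factors they change. Part (c) is the global/local setting of Chen et al. (2014). Its exponent does not depend on the number of global parameters that a factor reads.

Continuous variables need not be discretized.

**Corollary 1.** *Suppose that some variables, instead of satisfying (A1), are real-valued. Assume that each of their initial and proposed values is drawn from a distribution on $[-2^B,2^B]$ whose density, conditional on the past, is at most $N^c$. Then exact transitions can be executed within the bounds of Theorem 2, in expectation over any run of at most $N^c$ operations.*

### 3.4 Can the Exponent Be Lowered?

**Definition 7.** In the *online tensor problem* of order $k$, a tensor $M\in\{0,1\}^{n\times\cdots\times n}$ with $k$ indices is given in advance. Queries $y^2,\dots,y^k\in\{0,1\}^n$ arrive one at a time. Each must be answered with the integer vector whose $i$th entry is $\sum_{i_2,\dots,i_k} M_{i\,i_2\dots i_k}y^2_{i_2}\cdots y^k_{i_k}$.

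Direct evaluation takes $O(n^k)$ time per query. This is a counting version of the problems of Henzinger et al. (2015) and Jin and Xu (2022).

**Theorem 3.** *Fix $k\ge2$. For zero-error algorithms with polynomial preprocessing and amortized expected time bounds, the following are equivalent.*

*(i) For some $\varepsilon>0$, the online tensor problem of order $k$ can be solved in $O(n^{k-\varepsilon})$ time per query.*

*(ii) For some $\varepsilon>0$, for every tame program of arity $k$ and every $c$, exact single-variable transitions on any fixed set of factors can be executed in $O(N^{1-1/k-\varepsilon})$ time under (A1)–(A3).*

We assume neither statement, and note that related hardness hypotheses have recently been refuted (Alman and Vassilevska Williams, 2026). The proof that (ii) implies (i) uses only Boolean variables and the template $x_1\cdots x_k$. So a polynomial improvement for that one model would give a polynomial improvement for every tame program of the same arity.

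## 4 Applications

We apply Theorem 2(c) to the three models of Chen et al. (2014). Table 1 lists the proved bounds. Here $d$ is the fixed number of features and $N_j$ is the size of cluster $j$.

*Table 1: Cost of one exact transition.*

| Model | Variable | Ordinary MH | Algorithm 1 |
|---|---|---|---|
| Logistic regression | $\mathbf w$ | $N$ | $N^{1-1/d+\eta}$ |
| Joint Dirichlet process mixture | $\mathbf w_j$ | $N_j$ | $N^\eta N_j^{1-1/d}$ |
| Stochastic volatility | $\phi,\sigma$ | $N$ | $N^{1/2+\eta}$ |

### 4.1 Regression

The weights are global. With one template for each class label, a factor reads $d$ local numbers. The exponent is unchanged if the linear predictor is replaced by a decision tree or a ReLU network of any fixed size.

### 4.2 Dirichlet Process Mixtures of Experts

The weights of all experts are global. The number of experts may vary, because weights of different experts never share a factor. Moving a data point between clusters deletes one regression factor and inserts another, at cost $O(N^\eta)$.

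### 4.3 State-Space Models

A transition factor reads the two local states $h_{t-1},h_t$, and an observation factor reads $h_t$ and one datum. Thus $m=2$, and rewriting one state, for instance within particle Gibbs, costs $O(N^\eta)$. Gaussian dynamics also admit sufficient statistics, but the bound holds equally for Student-$t$ noise with unknown degrees of freedom and for regimes separated by unknown thresholds.

## 5 Discussion

When local sections have bounded size and tame code, sublinear transitions require no bias, smoothness, independence or posterior concentration. This is consistent with the lower bounds of Johndrow et al. (2020) for subsampling with a fixed number of control variates, since our structure stores $\Theta(N)$ partial sums. Equation (3) is also a fast summation method for arbitrary definable kernels in fixed dimension.

The result is asymptotic. The constants are very large, the exponent approaches 1 as $k$ grows, and we report no implementation. Compilation takes polynomial time unless the additional primitives in Theorem 1 are available. We do not cover unbounded loops inside a factor, periodic primitives on unbounded ranges, or proposals that draw $\Theta(N)$ fresh random choices. Finding tables with moderate constants for common likelihoods is the natural next step.

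## A Proof of Theorem 1

We use two known results.

**(F1) Parametrization** (Pila and Wilkie, 2006; Bhardwaj and van den Dries, 2022, Theorem 1.3). Let $r\ge1$, and consider a definable family of subsets of $[-1,1]^k$ with empty interior. Each member is the union of the images of $O(1)$ maps $(0,1)^{k-1}\to\mathbb R^k$ of class $C^r$, with all partial derivatives of order at most $r$ bounded by 1. The maps can be taken from definable families. This applies to boundaries, since the boundary of a definable set has empty interior (van den Dries, 1998).

**(F2) Semialgebraic decomposition** (Basu et al., 2006). A first-order formula of bounded length in small polynomials defines a simple set. Given $s$ small polynomials in $k$ variables, cylindrical decomposition partitions $\mathbb R^k$ into $O(s^\kappa)$ connected simple cells, on each of which every given polynomial has constant sign. It takes time $s^\kappa\operatorname{polylog}H$. Here $\kappa\ge2$ depends only on $k$.

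The first lemma treats sets.

**Lemma 1.** *Let $(X_a)$ be a definable family of subsets of $[0,1]^k$ and let $\eta>0$. For all $a$ and $H$ there is a union $X^*$ of $O(H^\eta)$ simple sets with $X^*\cap G_H^k=X_a\cap G_H^k$.*

*Proof.* We use induction on $k$. For $k=1$, the set $X_a$ is a union of $O(1)$ intervals and points, and we round the endpoints inward to the grid. Let $k\ge2$, let $\eta'=\eta/\kappa$, and let $Y$ be the boundary of $X_a$ in $\mathbb R^k$.

*Step 1: cover $Y$ by thin tubes.* For an integer $D$, put $\mu=\binom{D+k}{k}$ and $r=\lfloor(\mu/2)^{1/(k-1)}\rfloor$. Since $r/D\to\infty$, we can fix $D$ with $2D(k-1)/r\le\eta'$. Put

$$R=\big\lceil (C_0H^D)^{2/r}\big\rceil,\qquad\delta=1/R,$$

where the constant $C_0$ is chosen in Step 2.

Cover $Y$ by maps $\varphi$ as in (F1), and cut their domain into $R^{k-1}$ cubes of side $\delta$. For a cube with center $s_0$, let $\psi(s)$ be the Taylor polynomial of $\varphi(s_0+s)$ of degree $r-1$, with coefficients rounded to multiples of $\delta^r$. For a suitable integer $C_1$ depending only on $k$ and $r$, the image of the cube lies in the tube

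$$U=\big\{x\in[0,1]^k:\ \|x-\psi(s)\|_\infty\le C_1\delta^r\text{ for some }s\in[-\delta,\delta]^{k-1}\big\}.$$

The tubes cover $Y$, they are simple by (F2), and there are $O(R^{k-1})=O(H^{\eta'})$ of them.

*Step 2: the grid points of a tube lie on a hypersurface.* The implied constants in this step do not depend on $C_0$. For $b\in\mathbb Z^\mu$ let $P_b(x)=\sum_{|\alpha|\le D}b_\alpha x^\alpha$. Let $\Phi b\in\mathbb R^\nu$ list the coefficients of the terms of degree less than $r$ in $P_b(\psi(s))$. The matrix $\Phi$ has bounded entries, and $\nu\le r^{k-1}\le\mu/2$. For $x\in U$,

$$|P_b(x)|=O\big(\|\Phi b\|_\infty+\delta^r\|b\|_\infty\big).$$

Let $A=\lceil R^{r/2}\rceil$. The map $\Phi$ sends $\{0,\dots,A\}^\mu$ into a cube of side $O(A)$. Divide that cube into $A^{2\nu}<(A+1)^\mu$ cubes of side $O(1/A)$. Two vectors land in the same cube, and their difference $b\ne0$ satisfies $\|b\|_\infty\le A$ and $\|\Phi b\|_\infty=O(1/A)$. Hence, on $U$,

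$$|P_b|=O(R^{-r/2})=O(C_0^{-1}H^{-D}).$$

Choose $C_0$ so that this is less than $H^{-D}$. At a grid point $P_b$ is an integer multiple of $H^{-D}$, so $P_b$ vanishes on $U\cap G_H^k$.

*Step 3: apply the induction hypothesis on the hypersurface.* Choose $\omega\in\{0,\dots,D\}^{k-1}$ such that the top homogeneous part of $P_b$ is nonzero at $(-\omega,1)$. This is possible because that value is a nonzero polynomial in $\omega$ of degree at most $D$. Define

$$\pi(x)=\frac{(x_1,\dots,x_{k-1})+x_k\omega}{D+1}.$$

Then $\pi$ maps $[0,1]^k$ into $[0,1]^{k-1}$ and $G_H^k$ into $G_{(D+1)H}^{k-1}$. Its fibers are lines with direction $(-\omega,1)$, so each contains at most $D$ zeros of $P_b$.

For $i\le D$, let $Z_i$ be the set of points that are the $i$th zero on their fiber, in order of $x_k$. The set $Z_i$ is simple, and $\pi$ is injective on it. The sets $W_i=\pi(Z_i\cap X_a)$ belong to a definable family with parameters $(a,b,\omega,i)$. By induction, $W_i$ agrees on $G_{(D+1)H}^{k-1}$ with a union $W_i^*$ of $O(H^{\eta'})$ simple sets. By injectivity, $Z_i\cap\pi^{-1}(W_i^*)$ has the same points in $G_H^k$ as $Z_i\cap X_a$.

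*Step 4: assemble the pieces.* Apply (F2) to the polynomials defining all the tubes. Let $X^*$ be the union of the cells contained in $X_a$ and of the sets $Z_i\cap\pi^{-1}(W_i^*)$, over all tubes and all $i$. It consists of $O(H^{\kappa\eta'}+H^{2\eta'})=O(H^\eta)$ simple sets, and all its grid points lie in $X_a$.

Conversely, let $x\in X_a$ be a grid point. If $x$ lies in a tube, then $x\in X^*$ by Steps 2 and 3. Otherwise its cell misses every tube, and hence misses $Y$. The cell is connected and meets $X_a$, so it is contained in $X_a$. ∎

The second lemma replaces roots by polynomials. It uses Schröder's variant of Newton's method for multiple roots.

**Lemma 2.** *Let $P(x,t)$ be a small polynomial in $k+1$ variables and let $\eta>0$. There is a list of $O(H^\eta)$ small polynomials $q(x)$ with the following property. If $x\in G_H^k$, $P(x,\cdot)\not\equiv0$, and $z\in[0,1]$ is a root of $P(x,\cdot)$, then $|q(x)-z|\le1/H$ for some $q$ in the list.*

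*Proof.* Let $d$ bound the degree of $P$. Put $\eta'=\eta/(3d+2)$, $\delta=H^{-\eta'}$ and $T=\lceil2/\eta'\rceil$. We may assume that $H$ is large, since otherwise the constants in $G_H$ form a suitable list.

Let $\Sigma(\epsilon)$ be the set of numbers $\pm i2^j$ with integers $1\le i\le2/\epsilon$ and $|j|\le C\log H$. It has $O(\epsilon^{-1}\log H)$ elements. For $\delta^3\le\epsilon<1$ and a large enough constant $C$, it approximates to relative error $\epsilon$ every number whose magnitude lies between two given powers of $H$.

Fix $x$ and $z$. Let $F=P(x,\cdot)$, with complex roots $z_1,\dots,z_n$ listed with multiplicity. Start from $w=0$ and write $e=|w-z|$. While $e>1/H$, make one of the following two moves. Each decreases $e$, so $e\le1$ and $|w|\le2$ throughout.

*Shift.* Suppose some root satisfies $\delta e\le|z_j-z|\le e/\delta$. Add to $w$ an element of $\Sigma(\delta^3)$ within $\delta^3e$ of $z-w$. The new error is at most $\delta^3e$, so $|z_j-z|>e/\delta$ holds for all later values of $e$. Each root therefore causes at most one shift.

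*Newton move.* Otherwise every root is either within $\delta e$ of $z$ or farther than $e/\delta$ from it. If $l\ge1$ roots are of the first kind, then

$$(w-z)\frac{F'(w)}{F(w)}=\sum_j\frac{w-z}{w-z_j}=l+O(\delta).\tag{4}$$

The leading coefficient of $F$ is a nonzero rational of $O(\log H)$ bits, and $|w-z_j|\ge e/2$ for all $j$. Hence $|F(w)|\ge H^{-O(1)}$, and (4) gives $|F'(w)|\ge H^{-O(1)}$. Also $|F'(w)|\le H^{O(1)}$. So there is $\beta\in\Sigma(\delta^{1/T})$ with $|1-\beta F'(w)|\le\delta^{1/T}$. Replace $w$ by

$$w-l\,F(w)\,\beta\sum_{i=0}^{T-1}\big(1-\beta F'(w)\big)^i=w-l\,\frac{F(w)}{F'(w)}\big(1+O(\delta)\big).\tag{5}$$

By (4), the new error is $O(\delta e)$.

Each move multiplies $e$ by at most $\delta^{1/2}$, so the process stops within $T$ moves. Record the type of each move and the constants it used. By the left side of (5), the final $w$ equals $q(x)$ for a small polynomial $q$ determined by $P$ and the record alone. The number of records with at most $T$ moves and at most $d$ shifts is

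$$O\big((\delta^{-3}\log H)^d(\delta^{-1/T}\log H)^T\big)=O\big(H^{(3d+1)\eta'}\log^{d+T}H\big)=O(H^\eta).$$

We list the polynomials of all these records. ∎

*Proof of Theorem 1.* Put $\eta'=\eta/(3\kappa)$. Apply Lemma 1 in dimension $k+1$, with exponent $\eta'$, to the sets $\{(x,t):0\le t\le f_a(x)\}$. The result involves $O(H^{\eta'})$ small polynomials $P(x,t)$.

Let $x\in G_H^k$ with $f_a(x)<1$, and put $t=\lfloor Hf_a(x)\rfloor/H$. The grid point $(x,t)$ lies in the set and $(x,t+1/H)$ does not, so some $P$ has different signs at these two points. Then $P(x,\cdot)$ is nonzero and has a root in $[t,t+1/H]$. Apply Lemma 2 with exponent $\eta'$ to every $P$, and add the constant polynomial 1. This gives $O(H^{2\eta'})$ small polynomials $q$ such that the sets

$$E_q=\{x\in[0,1]^k:|f_a(x)-q(x)|\le2/H\}$$

cover $G_H^k$.

The sets $E_q$ belong to one definable family, whose parameters are $a$, $H$ and the coefficients of $q$. Lemma 1 replaces each by a union $E_q^*$ of $O(H^{\eta'})$ simple sets with the same grid points. Apply (F2) to all $O(H^{3\eta'})$ polynomials involved. Keep each cell that lies in some $E_q^*$ and assign it one such $q$. These $O(H^\eta)$ cells form the table.

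To compute the table from evaluations of $f_a$, note that there are only $H^{O(1)}$ pairs consisting of a simple set and a small polynomial. Test each pair at every grid point. By the existence statement with exponent $\eta/(2\kappa)$, greedy set cover selects $O(H^{\eta/(2\kappa)}\log H)$ valid pairs that cover the grid. Then (F2) makes the pieces disjoint.

For the faster bound, follow the construction with a smaller $\eta$. It accesses finitely many definable families, and only through endpoints of intervals, derivatives of the maps in (F1), and tests of whether a cell lies in a member of a family. These are definable functions of boundedly many parameters. Rounding is done by binary search. In Step 2, lattice reduction (Lenstra et al., 1982) applied to $\{(b/A,\,A\Phi b):b\in\mathbb Z^\mu\}$ finds a vector $b\neq0$ satisfying the same bounds up to a constant factor, in $\operatorname{polylog}H$ time. The remaining operations are (F2) and the enumeration in Lemma 2. ∎

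## B Proof of Theorem 2

We use the following result of Agarwal et al. (2013, Theorem 1.4).

**(F3) Range searching.** Fix $m\ge1$, $\eta>0$ and a bound on the complexity of a semialgebraic query set. Any $n$ points of $\mathbb R^m$ with weights in a commutative semigroup can be preprocessed in expected time $O(n^{1+\eta})$ into $O(n)$ space. The total weight in a query set is then found in worst-case time $O(n^{1-1/m}\operatorname{polylog}n)$.

Since $\eta$ is arbitrary, we absorb logarithms and constant multiples of $\eta$ into $N^\eta$.

*One group.* Give each point $y$ the weight vector $(y^\alpha)_\alpha$, which has bounded length. Following Bentley and Saxe (1980), keep $O(\log N)$ structures (F3) of geometrically increasing sizes, and merge structures of equal size on insertion. Coincident points within a structure are combined. To delete a point, insert it with the negated weight.

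Rebuild the group when it stores more than twice as many entries as it has factors, and charge this to the deletions since the previous rebuild. An update then costs $O(N^\eta)$ amortized expected time. A group of $n_G$ factors occupies $O(n_G)$ space, and (3) is evaluated in $O(N^\eta n_G^{1-1/m})$ time. For $m=0$ we store only $n_G$, and evaluation costs $O(N^\eta)$.

*Part (a).* Groups are kept in a search tree. Each variable lists its factors, and each heavy variable lists its nonempty groups. Between two recomputations of the labels, at most $2N$ distinct factors exist. Hence the number of heavy variables is at most $n=2kN^{1/k}$. Within that period each factor changes group at most $k$ times because an argument became heavy. These $O(N)$ group updates, and the rebuild that starts the period, are charged to the preceding $N$ insertions or to preprocessing.

*Exactness.* Let $S$ and $S'$ be the true sums of the factors covered by step 2, so that $\Lambda=\Lambda_0+S'-S$. By (A2), $f\le g$ at each of these factors, and (2) gives $S\le\hat S+N^{-2}$. If one of them is below $-L$, then

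$$\hat S\le-L+N^{c+1}+1\le-L/2.$$

So $\hat S>-L/2$ implies that $f=g$ at all of them, and hence that $S\ge\hat S-N^{-2}$. The same statements hold for $S'$. Therefore $\Lambda^-\le\Lambda\le\Lambda^+$, and step 5 returns the decision (1).

*Cost of step 5.* By (A3), $\hat S\ge-N^{c+1}-1>-L/2$. If $\Lambda_0=-\infty$, the proposal is rejected at once. Otherwise there are two cases.

- If $\hat S'>-L/2$, then $\Lambda^+-\Lambda^-=4N^{-2}$, and $\log u$ has density at most 1.
- If $\hat S'\le-L/2$, then (A2) and (A3) give $\Lambda^+\le-N^{c+2}/2+O(N^{c+1})$.

In both cases direct evaluation occurs with probability $O(N^{-2})$, and it costs $O(N)$.

*Part (b).* A light variable has degree less than $N^{1-1/k}$, so steps 1 and 6 are within the bound. Step 2 costs $O(N^\eta\deg V)$, because it visits only nonempty groups whose factors read $V$.

For the other bound, fix a heavy $v\in V$. It belongs to $O(n^{k-m-1})$ groups with $m$ light arguments. For $m=0$ this number is $O(N^{1-1/k})$. For $m\ge1$, Hölder's inequality and $\sum_Gn_G\le N$ give

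$$\sum_G n_G^{1-1/m}=O\big(n^{(k-m-1)/m}N^{1-1/m}\big).\tag{6}$$

With $n=O(N^{1/k})$, the right side is $O(N^{1-1/k-1/(km)})$.

*Part (c).* Declare exactly the global variables heavy. Each belongs to $O(1)$ groups. The groups visited in step 2 have at most $\deg V$ factors and at most $m$ light arguments each. Steps 1 and 6 involve $O(1)$ factors. ∎

## C Proof of Corollary 1

Split each template into copies according to which arguments are continuous. Let $h\le 2^{-B}$ be a power of two, to be chosen with $1/h=N^{O(1)}$. Write $\bar x$ for $x$ with its continuous coordinates rounded down to multiples of $h$. Let $g^+(y)$ and $g^-(y)$ be the supremum and infimum of $g$ as each continuous coordinate ranges over $[y_i,y_i+h]$. Then

$$g^-(\bar x)\le g(x)\le g^+(\bar x).$$

The functions $g^\pm$ form definable families, so they have tables as in (2) on the finer grid.

Run Algorithm 1 with rounded values in the group structures and queries, and true values in all direct evaluations. Use the table of $g^+$ for the upper bounds on $S$ and $S'$. Use the table of $g^-$ for their lower bounds and for the comparisons with $-L/2$. The proof of exactness is unchanged. Direct evaluation of $\Lambda$ still has probability $O(N^{-2})$, provided that $(g^+-g^-)(\bar x)\le N^{-3}$ for all factors of $\rho$ and $\rho'$. It suffices to show that this condition holds throughout the run with probability $1-N^{-2}$.

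Number the $O(N^c)$ continuous draws in order, padding with unused uniform draws if necessary. A *pattern* specifies a template, the values of its discrete arguments, and distinct draw numbers for its $l\ge1$ continuous arguments. There are $N^{O(1)}$ patterns. For a fixed pattern, successive conditioning shows that its $l$ draws have joint density at most $N^{cl}$. Hence

$$\mathbb E\,(g^+-g^-)(\bar x)\le N^{cl}\int_{-L}^{L}\operatorname{vol}\big\{x\in[-2^B,2^B]^l:\ g^-(\bar x)<t<g^+(\bar x)\big\}\,dt .$$

A closed box of the mesh that contributes at level $t$ meets both $\{g>t\}$ and its complement, so it meets their boundary. By (F1) with $r=1$, after rescaling, this boundary meets $O((2^B/h)^{l-1})$ of the boxes, uniformly in $t$ and the discrete arguments. Each box has volume $h^l$.

The expected sum of the gaps over all patterns is therefore at most $N^{O(1)}h$, with an exponent independent of $h$. Choose $h$ to make this at most $N^{-5}$, and apply Markov's inequality. ∎

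## D Proof of Theorem 3

*(ii) implies (i).* Let $N=n^k$. Take Boolean variables $x^j_i$ for $j\le k$ and $i\le n$, initially zero. Add a factor $x^1_{i_1}\cdots x^k_{i_k}$ for each nonzero entry of $M$. A flip with $\lambda=N$ is always accepted, so $O(n)$ transitions set $x^j=y^j$ for all $j\ge2$.

Let $s_i$ be the $i$th entry of the answer. Proposing to flip $x^1_i$ from 0 to 1 with $\lambda=-t$, for an integer $t\ge0$, gives $\Lambda=s_i-t$. With probability $1-1/e$ we have $\log u>-1$, and the flip is then accepted exactly when $s_i\ge t$. Repeat until $\log u>-1$, undoing accepted flips. Binary search finds all $s_i$ with $O(n\log n)$ expected transitions, in time $O(n^{k-k\varepsilon}\log n)$.

For the converse we need a standard crossing bound. Say that a set is *crossed* by $C$ if it meets both $C$ and its complement.

**Lemma 3.** *Let $I_1,\dots,I_r$ be compact intervals, possibly single points, with $\max I_i\le\min I_{i+1}$. A semialgebraic set $C\subseteq\mathbb R^d$ of bounded complexity crosses $I_{i_1}\times\dots\times I_{i_d}$ for only $O(r^{d-1})$ index tuples.*

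*Proof.* For $d=1$, a crossed interval is nondegenerate and contains one of the $O(1)$ boundary points of $C$. A point lies in at most two nondegenerate intervals.

Let $d\ge2$. Apply the induction hypothesis for each of the $2dr$ choices of a coordinate, an interval and an endpoint. This shows that $O(r^{d-1})$ boxes have a crossed facet. Any other crossed box is nondegenerate, and its boundary lies entirely in $C$ or entirely outside it. Its interior then contains a whole connected component of $C$ or of the complement. There are $O(1)$ such components, and the interiors of the boxes are disjoint. ∎

*(i) implies (ii).* Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/(4k^3)$. Lower the threshold for heavy variables to $N^{1-1/k-\gamma}$, and pad the heavy set to size $n=\lceil kN^{1/k+\gamma}\rceil$. We suppress factors $N^\eta$ below.

A light variable costs $O(N^{1-1/k-\gamma})$. For a heavy variable $v$, the groups with $m\ge1$ cost $O(N^{1-1/k-1/k^2+k\gamma})$ by (6). The groups with $m=0$ and fewer than $k$ arguments cost $O(n^{k-2})$. It remains to sum $\hat g$ over factors with $k$ heavy arguments.

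Treat each template and each position of $v$ separately, and say that $v$ comes first. Let $M$ be the tensor of multiplicities of these factors. By splitting numbers into bits, (i) multiplies $M$ by vectors of $O(\log N)$-bit integers with polylogarithmic overhead.

We use buckets as in Matoušek (1991). Let $r=\lceil n^{\varepsilon/(k+1)}\rceil$. Once every $\lceil n/r\rceil$ transitions, take a snapshot of the heavy values, sort them, and cut them into $r$ buckets of size $O(n/r)$. Perform one tensor product for each $(k-1)$-tuple of buckets and each monomial in the last $k-1$ arguments that the table needs. This product gives, for every $v$ at once, the sum of that monomial over the factors of $v$ lying in those buckets. The amortized cost is

$$O(r^{k}n^{k-1-\varepsilon})=O(n^{k-1}/r).$$

To evaluate the sum at a value $\theta$ of $v$, first use the snapshot values of the other variables. Each tuple of buckets spans a box. For each piece $C_j$, compare all $r^{k-1}$ boxes with the slice $\{y:(\theta,y)\in C_j\}$, in constant time per box.

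- A box inside the slice is summed from the stored monomial sums.
- A box outside the slice contributes nothing.
- The crossed boxes are summed directly. By Lemma 3 there are $O(r^{k-2})$ of them, each with $O((n/r)^{k-1})$ tuples.

Finally, correct the terms that contain a variable changed since the snapshot. There are $O(n/r)$ such variables, and each occurs in $O(n^{k-2})$ tuples with $v$.

The total cost is $O(n^{k-1}/r)=O(N^{1-1/k+k\gamma-\varepsilon/(k(k+1))})$. By the choice of $\gamma$, every cost above is $O(N^{1-1/k-\gamma})$. We have computed the sums in step 2 of Algorithm 1 without further error, so Appendix B again gives exactness and the cost of step 5. Restoring the factor $N^\eta$ with $\eta=\gamma/2$ proves (ii). ∎
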